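\documentclass[letterpaper,10pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,enumitem,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\Pt}{\mathsf P_{\mathrm t}}
\newcommand{\dz}{\mathsf d_0}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Aff}{\mathrm{Aff}}

\title{Sharp Rates for Robust Transfer with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Side information about the target dynamics should make a robust policy easier to learn. For a $\dz$-dimensional Lipschitz family of kernels, Awad, Ahmed, Wang and Atia bound the robust suboptimality gap by $\tilde O(L\sqrt{\dz/n}/(1-\gamma)^2)$. The best bounds that ignore side information already depend more favorably on the horizon and the dimension. In this paper, we improve on both. For every convex set of candidate kernels, including sets that couple state--action pairs, we attain the gap $\tilde O(\Omega_N/(1-\gamma))$, where $\Omega_N$ measures how much two statistically indistinguishable candidates can differ. The bound has no dimension factor and holds at every sample size and uncertainty radius. For each set, it is optimal up to logarithms in the worst case over MDPs built on that set. For general Lipschitz families, we determine the optimal worst-case rate in terms of the dimension and the degree of coupling. We also show that the factor $\sqrt{\dz}$ disappears for convex families and, after a burn-in, for softmax families.
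\end{abstract}

\section{Introduction}

Transfer reinforcement learning (RL) uses a well-understood source environment to act in a target environment where data are scarce. The learner often knows how the two are related. For example, they may be close in distribution, agree on some moments, or differ in a few physical parameters. Robust Markov decision processes (MDPs) \cite{Iye05,NE05} add protection against further perturbations at deployment.

Awad et al.~\cite{AAWA26} combine these ideas. They fit the target kernel by constrained maximum likelihood and plan against a total variation (TV) ball around the fit. With $n$ samples per state--action pair and a $\dz$-dimensional, $L$-Lipschitz family, their Theorem~7 states that
\begin{equation}\label{eq:old}
\Gap=\tilde O\Big(\frac{L}{(1-\gamma)^2}\sqrt{\frac{\dz}{n}}\Big).
\end{equation}
It rests on their Theorem~2, which gives $\Gap\le4\delta_n/(1-\gamma)^2$ when every row of the fit has TV error at most $\delta_n$.

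However, \eqref{eq:old} does not reveal what side information is worth. Let $R$ be the uncertainty radius and put $h=1/(1-\gamma(1-R))\le1/(1-\gamma)$. Without any side information, Shi et al.~\cite{Shi23} obtain the gap $\tilde O(\sqrt{h/n}/(1-\gamma))$ for large enough $n$. Their rate is possible because planning does not require an accurate kernel. An analysis through $\delta_n$ gives up this advantage.

In this work, we apply side information directly to the expectations that the planner needs. This keeps the sharp horizon dependence and yields gains beyond the rate of \cite{Shi23}; see Table~\ref{tab:rates}. The contributions are as follows.
\begin{enumerate}[label=(\arabic*),leftmargin=*,itemsep=0pt]
\item For arbitrary convex side information, we bound the gap by a two-point modulus $\Omega_N$, with no dimension factor and no burn-in (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound for every such set, on an MDP with $O(\sqrt h)$ additional states (Theorem~\ref{thm:lower}).
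\item We sharpen \eqref{eq:old} for Lipschitz families, and remove the dimension factor for convex and softmax families (Theorem~\ref{thm:lds}).
\item We show that the rate for general Lipschitz families cannot be improved beyond logarithms (Theorem~\ref{thm:ldslower}).
\end{enumerate}

\begin{table}[h]
\centering
\caption{\small Bounds on $(1-\gamma)\Gap$ with $n\gtrsim\log(SA/\delta)$ samples per pair, up to logarithms. Here $N\asymp nSA$, and the leverages $\Lambda,\Lambda_F$ always lie in $[1,SA]$.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Side information & Bound & Reference\\
\midrule
Lipschitz family & $L\sqrt{\dz/n}/(1-\gamma)$ & \cite{AAWA26}\\
None (large $n$) & $\sqrt{h/n}$ & \cite{Shi23}\\
Bounded Lipschitz family & $\sqrt{h/n}\,\min\{1,\sqrt{\dz\Lambda/(SA)}\}$ & Theorems~\ref{thm:lds}, \ref{thm:ldslower}\\
Bounded softmax family (large $N$) & $\sqrt{h/n}\,\sqrt{\Lambda_F/(SA)}$ & Theorem~\ref{thm:lds}\\
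Any convex set & $\Omega_N\lesssim\sqrt{h/n}\,\sqrt{\Lambda/(SA)}$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Problem Setup}

\noindent\textbf{Robust MDP.}
The state space $\cS$ and action space $\mathcal A$ have sizes $S$ and $A$. We write $z=(s,a)$. Rewards $r(z)\in[0,1]$ are known, and $\gamma\in(0,1)$. A kernel $\sP$ has rows $\sP^z\in\Delta(\cS)$. We abbreviate $pf=\sum_xp(x)f(x)$ and $x\wedge y=\min\{x,y\}$.

Fix a radius $R\in[0,1)$; the non-robust case is $R=0$. The robust value of a stationary policy $\pi$ around the target kernel $\Pt$ is the unique solution \cite{Iye05} of
\[
V^\pi(s)=\sum_a\pi(a|s)\Big[r(s,a)+\gamma\min_{q\in\Delta(\cS):\,\|q-\Pt^{s,a}\|_\TV\le R}qV^\pi\Big].
\]
Let $V^\star=\max_\pi V^\pi$ and $\Gap(\pi)=\|V^\star-V^\pi\|_\infty$. Throughout,
\[
\beta=\gamma(1-R),\qquad \frac1h=1-\beta=1-\gamma+\gamma R .
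\]

\noindent\textbf{Problem setup.}
Side information is a known set $\cC$ of kernels that contains $\Pt$. It typically depends on the source kernel $\sP_{\mathrm s}$. The distance, moment and density-ratio constraints of \cite{AAWA26} give convex sets that are products over $z$. We also allow constraints that link different rows.

The data are $N$ independent transitions $(z_i,s_i')$ with $z_i\sim\mu$ and $s_i'\sim\Pt^{z_i}$. We assume that $\mu$ is known, and write $\mu_{\min}=\min_z\mu(z)$, which may be zero. The confidence parameter is $\delta\in(0,1)$.

\begin{remark}[Balanced coverage]
Suppose instead that each pair has $n\ge6\log(SA/\delta)$ samples, as in the analysis of \cite{AAWA26}. Draw $N=\lfloor nSA/2\rfloor$ uniform pairs and give each an unused sample. By Chernoff's bound, some pair runs out with probability at most $SAe^{-n/6}\le\delta$. Our upper bounds therefore apply with this $N$, uniform $\mu$, and an additional failure probability $\delta$.
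\end{remark}

\section{Main Approach}\label{sec:approach}

The data cannot separate kernels that are too close, and the resulting loss depends on how much such kernels differ over $h$ steps. We quantify both notions.

\smallbreak\noindent\textbf{Transfer modulus.}
For distributions $p,q$ and kernels $\sP,\sQ$, with $0/0=0$, let
\begin{gather*}
\rho^2(p,q)=\sum_x\frac{(p(x)-q(x))^2}{p(x)+q(x)},\qquad
\rho_\mu^2(\sP,\sQ)=\sum_z\mu(z)\rho^2(\sP^z,\sQ^z),\\
D_h(p,q)=h\max\big\{(p-q)f:\ \|f\|_\infty\le1,\ (p+q)f^2\le1/h\big\}.
\end{gather*}
The first quantity is the triangular discrimination, which is comparable to the squared Hellinger distance.

\begin{definition}[Modulus and leverage]
The \emph{transfer modulus} of $\cC$ is
\[
\Omega_N(\cC)=\sup\Big\{\max_zD_h(\sP^z,\sQ^z):\ \sP,\sQ\in\cC,\ \rho_\mu^2(\sP,\sQ)\le1/N\Big\}.
\]
Its \emph{leverage} is the least $\Lambda\ge1$ such that $\rho^2(\sP^z,\sQ^z)\le\Lambda\rho_\mu^2(\sP,\sQ)$ for all $z$ and all $\sP,\sQ\in\cC$, and is $\infty$ if there is none.
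\end{definition}
We always have $\Lambda\le1/\mu_{\min}$. The leverage is smaller when samples from one pair are informative about other pairs.

\smallbreak\noindent\textbf{Parameters.}
Let $\cC$ be closed and convex. Given an input $\eta\in(0,1]$, set
\[
\iota=\log\frac{16SAh}{\eta\delta},\quad T=\Big\lceil h\log\frac2\eta\Big\rceil,\quad
\ell=\lfloor\log_2T\rfloor+1,\quad \kappa=15\eta\iota^2,\quad \epsilon=280\kappa\iota .
\]
Then $T\le h\iota$ and $\ell\le2\iota$. If $\epsilon>1$, we return any policy and $\underline V=0$.

Otherwise, let $\tau(b)$ be the largest power of two that divides $b$. Form disjoint batches $b=1,\dots,T$ of sizes $m_b=\lfloor N\tau(b)/(T\ell)\rfloor$. There are enough data because $\sum_{b\le T}\tau(b)\le T\ell$.

\subsection{Test-Based Estimation}

Fix a batch $b$, a pair $z$, and a function $f$ with $\|f\|_\infty\le\tau=\tau(b)$. For each $y\in\{\tau,\tau-\kappa,\tau-2\kappa,\dots\}\cap[-\tau,\tau]$, consider the convex hypotheses
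\[
\mathcal H_y^+=\{\sP\in\cC:\sP^zf\ge y\},\qquad
\mathcal H_y^-=\{\sP\in\cC:\sP^z(f+\kappa f^2/\tau)\le y-\kappa\}.
\]
Decide between them on batch $b$ with the Le Cam--Birg\'e test (Lemma~\ref{lem:test}). If one hypothesis is empty, select the other; if both are, select either. The estimate $\mathsf E_b(z,f)$ is the smallest $y$ at which $\mathcal H_y^-$ is selected, or $\tau$ if there is none.

\smallbreak\noindent\textbf{Policy estimation.}
We adapt the dyadic value iteration that Chen, Lu and Zhang~\cite{CLZ26} developed for non-robust tabular MDPs. Start from $U_0\equiv h$ and write $W_t=U_t+t$. Expand $t=\tau_1+\dots+\tau_k$ in strictly decreasing powers of two, with partial sums $t_0=0,t_1,\dots,t_k=t$. Note that $\tau(t_j)=\tau_j$.

For $0\le t<T$, $z=(s,a)$ and $\alpha\in\mathcal G=\{0,\kappa,2\kappa,\dots\}\cap[0,h]$, define
\begin{gather*}
f_j=(W_{t_j}-t)\wedge\alpha-(W_{t_{j-1}}-t)\wedge\alpha,\qquad c_j=W_{t_j}(s)-W_{t_{j-1}}(s),\\
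\widehat B_t(z,\alpha)=r(z)+\kappa+\gamma\Big[(h-t)\wedge\alpha-R\alpha+\sum_{j=1}^k\big(c_j+\mathsf E_{t_j}(z,f_j-c_j)\big)\Big].
\end{gather*}
Let $Y_t(s)$ be the maximum of $\widehat B_t((s,a),\alpha)$ over $a$ and $\alpha\in\mathcal G$, attained at the action $a_t(s)$. Update
\begin{equation}\label{eq:update}
U_{t+1}=\max\{U_t-1,\ U_t\wedge Y_t\}.
\end{equation}
This forces $0\le W_{t+1}-W_t\le1$. Hence $f_j,c_j\in[0,\tau_j]$, and every call to $\mathsf E$ is admissible.

Finally, with $\lambda_0=h$ and $\lambda_{t+1}=\beta\lambda_t+\epsilon$, put
\[
\psi_t=\sum_{j=1}^k\frac{(W_t-W_{t_{j-1}})^2}{\tau_j},\qquad
\underline U_t=U_t+9\kappa\psi_t-\lambda_t,\qquad
\underline U=\max_{0\le t\le T}\underline U_t .
\]
Let $t(s)$ be the first maximizing index at $s$. The output is the policy $\widehat\pi(s)=a_{t(s)-1}(s)$, with any action if $t(s)=0$, and the certificate $\underline V=\underline U+\frac{\gamma R}{1-\gamma}\min_s\underline U(s)$.

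\section{Theoretical Analysis}

We treat convex side information first and then turn to parametric families. All proofs are in Appendix~\ref{app:proofs}. The letter $C$ denotes universal constants, which we have not optimized.

\subsection{Convex Side Information}

\begin{theorem}[Suboptimality gap]\label{thm:upper}
Let $\cC$ be closed and convex, let $N\ge1$, and let $\eta\in(0,1]$ satisfy $\eta\ge\min\{1,\Omega_N(\cC)\}$. For every $\Pt\in\cC$, with probability at least $1-\delta$,
\[
\underline V\le V^{\widehat\pi}\le V^\star\le\underline V+\frac{C\iota^3\eta}{1-\gamma}.
\]
In particular, the smallest admissible input gives $\Gap(\widehat\pi)=\tilde O(\Omega_N(\cC)/(1-\gamma))$ whenever $\Omega_N(\cC)>0$.
\end{theorem}

The vector $\underline V$ is computed from the data, so the theorem also certifies the return in the target domain. The next result compares the modulus with the quantities in earlier bounds.

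\begin{proposition}[Size of the modulus]\label{prop:size}
For any $\cC$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\Omega_N(\cC)\le\sqrt{h\Lambda/N}$.
\item Suppose some estimator satisfies $\max_z\|\widehat\sP^z-\Pt^z\|_\TV\le\bar\delta$ with probability greater than $15/16$ for every $\Pt\in\cC$. Then $\Omega_N(\cC)\le4h\bar\delta$.
\end{enumerate}
\end{proposition}

Up to logarithms, Theorem~\ref{thm:upper} is therefore never worse than the rate of \cite{Shi23}. Nor is it worse than \cite[Theorem~2]{AAWA26} combined with the best uniform guarantee for any kernel estimator. It can be polynomially better, as two examples with uniform $\mu$ and $N\asymp nSA$ show.

\smallbreak\noindent\textbf{Shared disturbance.}
Let $s'=F(s,a,\xi)$, where $F$ is known and the law of $\xi$ is unknown. Suppose that $\xi$ can be recovered from $s'$ at a constant fraction of the pairs. By data processing, $\Lambda=O(1)$. The gap is then $\tilde O(\sqrt{h/N}/(1-\gamma))$, however many values $\xi$ takes. This is smaller than the rate of \cite{Shi23} by a factor of order $\sqrt{SA}$.

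\smallbreak\noindent\textbf{Moment constraints.}
Suppose that $\Pt^z$ agrees with $\sP_{\mathrm s}^z$ outside a known set of source mass at most $\nu$. Cauchy--Schwarz gives $\|p-q\|_1\le\sqrt{2\nu}\,\rho(p,q)$ for any two candidate rows, so $\Omega_N=O(h\sqrt{\nu/n})$. For $1/n\ll\nu\ll1/h$, this is below both $\sqrt{h/n}$, the bound from the data alone, and $h\nu$, the bound from the source alone.

\smallbreak\noindent\textbf{Optimality.}
A lower bound must be free to choose the decision problem, since constant rewards make every policy optimal. An \emph{extension} of $\cC$ adds states and chooses rewards in $[0,1]$. It keeps $\mu$ and the old rows, and each new row has the form $\sP^zG$ for a fixed old pair $z$ and a known stochastic matrix $G$.

An extension preserves convexity and the law of the data. It also preserves $\Omega_N$, because $(Gf)^2\le G(f^2)$ implies $D_h(pG,qG)\le D_h(p,q)$. Thus Theorem~\ref{thm:upper} applies to all extensions with the same modulus.

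\begin{theorem}[Lower bound]\label{thm:lower}
Let $A\ge2$. For every $\cC$, $\mu$ and $N$, there is an extension with $4\lceil\sqrt h\rceil+2$ new states with the following property. For every algorithm returning a stationary policy $\widehat\pi$, some target in the extension gives
\[
\Gap(\widehat\pi)\ge\frac{\beta^2}{1152}\cdot\frac{\min\{1,\Omega_N(\cC)\}}{1-\gamma}
\]
with probability at least $1/16$.
\end{theorem}

When $\gamma\ge1/2$ and $R\le1/2$, the two theorems match up to logarithms for every closed convex $\cC$. The statement concerns the worst extension; a particular MDP may be easier.

\subsection{Low-Dimensional Structure}

\begin{assumption}[Lipschitz family]\label{ass:lds}
We have $\cC=\{\sP_\theta:\theta\in\Theta_0\}$, where $\Theta_0$ lies in an affine space of dimension $\dz\ge1$ and has $\ell_1$-diameter at most $D_\Theta$. Moreover, $\|\sP_\theta^z-\sP_{\theta'}^z\|_\TV\le L\|\theta-\theta'\|_1$ for all $z,\theta,\theta'$.
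\end{assumption}

This is \cite[Assumption~5]{AAWA26} with a diameter bound added. The diameter enters only through $\bar\iota=\log(16SAhN(1+LD_\Theta)/\delta)$.

The family need not be convex, so we localize it and take a convex hull. Let $N\ge2$ and $N'=\lfloor N/2\rfloor$. Using $N'$ samples, let $\widehat\theta$ maximize the likelihood over a maximal $\delta/(LN)$-separated subset of $(\Theta_0,\ell_1)$. Define
\[
\varrho^2=\frac{100\,\dz\bar\iota}{N},\qquad
\cC_0=\{\sP\in\cC:\rho_\mu(\sP,\sP_{\widehat\theta})\le\varrho\},\qquad
\widehat\cC=\overline{\mathrm{conv}}\,\cC_0 .
\]
Run the method of Section~\ref{sec:approach} with $\widehat\cC$ on $N'$ further samples. Take $\eta$ to be $\Omega_{N'}(\widehat\cC)$ clipped to $[1/N,1]$.

\begin{theorem}[Gap under low-dimensional structure]\label{thm:lds}
Under Assumption~\ref{ass:lds}, with probability at least $1-3\delta$,
\[
\Gap(\widehat\pi)\le\frac{C\bar\iota^{\,7/2}}{1-\gamma}\sqrt{\frac{h\,\Lambda_\star}{N}},
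\]
where $\Lambda_\star$ may be taken as follows.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item In general, $\Lambda_\star=\min\{1/\mu_{\min},\ \dz\Lambda\}$.
\item If $\cC$ is convex, as for a linear mixture with convex $\Theta_0$, then $\Lambda_\star=\Lambda$.
\item Let $\sP_\theta^z(x)\propto\sP_{\mathrm s}^z(x)\exp(\theta^\top\phi(z,x))$ with $\Theta_0\subset\mathbb R^{\dz}$. Define the score $\varphi_z=\phi(z,\cdot)-\Pt^z\phi(z,\cdot)$ and the information matrices $I_z=\Pt^z(\varphi_z\varphi_z^\top)$. Suppose that $I=\sum_z\mu(z)I_z$ is invertible, and put $K^2=\max_{z,x}\varphi_z(x)^\top I^{-1}\varphi_z(x)$. If $N\ge C(K\dz\bar\iota)^2$, then $\Lambda_\star=\Lambda_F:=\max_z\lambda_{\max}(I^{-1}I_z)$.
\end{enumerate}
\end{theorem}

The theorem holds at every radius in $[0,1)$, including the radius $R_n$ used in \cite{AAWA26}. Compared with \eqref{eq:old}, the horizon factor falls to at most $(1-\gamma)^{-3/2}$, and $L$ appears only inside a logarithm.

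If each pair has its own parameters, (a) gives the rate of \cite{Shi23}. If the parameters are shared, the bounds improve on that rate by a factor of up to $\sqrt{SA}$. The remaining dimension factor in (a) is necessary.

\begin{theorem}[Tightness for Lipschitz families]\label{thm:ldslower}
Let $N\ge\dz\ge256$, $S\ge2\dz+1$, $A\ge2$ and $\Lambda_0\ge2$, and let $\mu$ be uniform. There are rewards and a finite family satisfying Assumption~\ref{ass:lds}, with $L=D_\Theta=2$ and $\Lambda\le\Lambda_0$, such that for every algorithm some target gives
\[
\Gap(\widehat\pi)\ge\frac{\beta}{400(1-\gamma)}\min\Big\{1,\sqrt{\frac{h\min\{SA,\dz\Lambda_0\}}{N}}\Big\}
\]
with probability at least $1/4$.
\end{theorem}

\section{Related Work}

\noindent\textbf{Robust RL.}
Shi et al.~\cite{Shi23} established the tabular minimax rate for TV uncertainty and identified the horizon $h\asymp\min\{1/(1-\gamma),1/R\}$. Yang, Chen and Chi~\cite{YCC26} treat average rewards. For $R=0$, Zurek and Chen~\cite{ZC26} determine the tabular rate up to constants. These results use no side information. In that case our bound has the same polynomial order and larger logarithmic factors.

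\noindent\textbf{Transfer and Structured Models.}
Our setting is that of \cite{AAWA26}. Approximate models are studied in \cite{FYY19,LJC25}, shared parameters in \cite{Shen23}, linear transition models in \cite{WYF21,LX25}, and exogenous contexts in \cite{Pla26}. For general model classes, likelihood methods \cite{US22,BLZZ23,WZLS24} pay for the metric entropy of the class. Our localization step is the standard argument behind those methods, and the term $\dz\Lambda$ in Theorem~\ref{thm:lds}(a) is of that type. Theorem~\ref{thm:upper} has no entropy term.

\noindent\textbf{Variance-Reduced Value Iteration.}
Our planner follows Chen, Lu and Zhang~\cite{CLZ26}, who build on \cite{AMK13,Sid18,JKSW24}. Optimistic iterates, dyadic increments, capped updates, a variance potential, and policy extraction from a maximum of certificates all appear in their work. We replace their sample means by tests that use side information. We also handle the robust backup, whose clipping level $\alpha$ introduces extra variance.

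\noindent\textbf{Functional Estimation.}
Donoho and Liu~\cite{DL91} and Juditsky and Nemirovski~\cite{JN09} showed that a two-point modulus governs the estimation of a linear functional over a convex class. Building an estimator from tests also goes back to \cite{DL91}. Theorems~\ref{thm:upper} and~\ref{thm:lower} give a counterpart for robust policy learning, where the relevant functionals depend on the unknown kernel.

\section{Conclusion}

For convex side information, a two-point modulus determines the worst-case robust gap up to logarithms. For low-dimensional families, the gain comes from information shared across state--action pairs, and nonconvexity can cost a factor $\sqrt{\dz}$. These results are statistical. They assume a known sampling distribution, make no claim about running time, and concern a different procedure from the plug-in policy of \cite{AAWA26}.

\appendix

\section{Definitions and Standard Facts}

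\noindent\textbf{Divergences.}
The affinity $\Aff(p,q)=\sum_x\sqrt{p(x)q(x)}$ is multiplicative over products, and $\|p-q\|_\TV^2\le1-\Aff(p,q)^2$. The function $\rho^2$ is a continuous $f$-divergence, so it is jointly convex and obeys data processing. It satisfies $\rho^2\le2\|p-q\|_\TV$ and $\|\sqrt p-\sqrt q\|_2^2\le\rho^2\le2\|\sqrt p-\sqrt q\|_2^2$. Hence
\begin{equation}\label{eq:aff}
1-\tfrac12\rho^2\le\Aff\le1-\tfrac14\rho^2,\qquad
\rho^2(p,p'')\le4\rho^2(p,p')+4\rho^2(p',p'').
\end{equation}
These facts apply to $\rho_\mu$, which is $\rho$ evaluated on the laws of one transition. If $\rho_\mu^2(\sP,\sQ)\le1/N$, the two laws of the data have affinity at least $1/2$. Therefore
\begin{equation}\label{eq:twopoint}
\text{the error probabilities of any test between $\sP$ and $\sQ$ sum to at least }1/8.
\end{equation}

\begin{lemma}[{\cite[Chapter 16]{LC86}, \cite{Bir84}}]\label{lem:test}
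Let $\mathcal H^+,\mathcal H^-$ be nonempty compact convex sets of distributions on a finite set, with $\Aff(p,q)\le a$ for all $p\in\mathcal H^+$ and $q\in\mathcal H^-$. There is a deterministic test on $m$ i.i.d.\ draws that errs with probability at most $2a^m$ under every member of either set.
\end{lemma}
The factor $2$ comes from rounding a possibly randomized test.

\smallbreak\noindent\textbf{Reduced Bellman operator.}
With $p=\Pt^z$, define
\[
B_zU=r(z)+\gamma\min\{qU:0\le q\le p,\ q\mathbf 1=1-R\},\qquad
B_{z,\alpha}U=r(z)+\gamma\big(p(U\wedge\alpha)-R\alpha\big).
\]
The map $B_z$ is monotone, and $B_z(U+c)=B_zU+\beta c$ for constants $c$. So the operators $U\mapsto\sum_a\pi(a|\cdot)B_{\cdot,a}U$ and $\mathcal BU=\max_aB_{\cdot,a}U$ are monotone $\beta$-contractions. Their fixed points satisfy $0\le U^\pi\le U^\star\le h$. The next lemma restates the usual duality for TV balls \cite{Iye05,Shi23}.

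\begin{lemma}\label{lem:reduce}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $B_zU=\max_{\alpha\in\mathbb R}B_{z,\alpha}U$, and the maximum is attained at a value of $U$.
\item If $0\le w\le u$ for a constant $u$, then $B_z(U+w)\ge B_zU+\gamma pw-\gamma Ru$.
\item Let $\Gamma U=U+\frac{\gamma R}{1-\gamma}\min U$. Then $V^\pi=\Gamma U^\pi$ and $V^\star=\Gamma U^\star$. The map $\Gamma$ is monotone, and $\Gamma(U+c)=\Gamma U+\frac{c}{(1-\gamma)h}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every feasible $q$ satisfies $qU\ge q(U\wedge\alpha)\ge p(U\wedge\alpha)-R\alpha$. Equality holds when $q$ deletes mass $R$ from the highest values of $U$ and $\alpha$ is the largest value of $U$ on the support of $q$.

(b) Every feasible $q$ satisfies $qw\ge pw-Ru$.

(c) The TV ball around $p$ consists of the sums $q+Rq'$ with $q$ feasible and $q'\in\Delta(\cS)$. The robust backup of $V$ is thus $B_zV+\gamma R\min V$. At $V=U+c$ it equals $B_zU+\gamma R\min U+\gamma c$. This is $B_zU+c$ when $c=\frac{\gamma R}{1-\gamma}\min U$, so $\Gamma$ maps fixed points to fixed points. The other claims are immediate.
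\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

If $\epsilon=4200\eta\iota^3>1$, the claim follows from $0\le V^\pi\le1/(1-\gamma)$. Assume $\epsilon\le1$. Then $\kappa\iota\le1/280$ and $\Omega_N(\cC)\le\eta<1$.

\begin{lemma}[One estimate]\label{lem:one}
Fix $b$, $z$ and $f$ with $\|f\|_\infty\le\tau=\tau(b)$. With probability at least $1-(6T/\kappa)e^{-6\iota}$,
\begin{equation}\label{eq:one}
0\le\mathsf E_b(z,f)-\Pt^zf\le\kappa\big(2+\Pt^zf^2/\tau\big).
\end{equation}
\end{lemma}
\begin{proof}
Contracting two kernels toward their midpoint by a common factor preserves their sum. It therefore multiplies both $\rho_\mu$ and $D_h$ by that factor. By convexity,
\begin{equation}\label{eq:scale}
D_h(\sP^z,\sQ^z)\le\eta\max\{1,\sqrt N\rho_\mu(\sP,\sQ)\}\qquad\text{for all }\sP,\sQ\in\cC .
\end{equation}

Take $\sP\in\mathcal H_y^+$ and $\sQ\in\mathcal H_y^-$. Write $p=\sP^z$, $q=\sQ^z$, $D=D_h(p,q)$ and $v=(p+q)f^2$. The function $g=f+\kappa f^2/(2\tau)$ satisfies $|g|\le\frac32|f|$. By the definitions of the hypotheses and of $D_h$,
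\begin{align*}
\kappa\le(p-q)f-\frac\kappa\tau qf^2=(p-q)g-\frac{\kappa v}{2\tau}
&\le\frac32D\max\Big\{\frac\tau h,\sqrt{\frac vh}\Big\}-\frac{\kappa v}{2\tau}\\
&\le\max\Big\{\frac{3D\tau}{2h},\frac{9D^2\tau}{8h\kappa}\Big\}.
\end{align*}
Since $\tau\le T\le h\iota$, this gives
\[
D^2\ge\tfrac49\kappa^2\,\tfrac h\tau\min\{1,\tfrac h\tau\}\ge100\eta^2\iota^2T/\tau .
\]
By \eqref{eq:scale}, $N\rho_\mu^2(\sP,\sQ)\ge100\iota^2T/\tau$. As $\rho_\mu^2\le2$ and $\ell\le2\iota$, we get $N\tau/(T\ell)\ge1$. Hence $m_b\ge N\tau/(4T\iota)$ and $m_b\rho_\mu^2(\sP,\sQ)/4\ge6\iota$.

By \eqref{eq:aff} and Lemma~\ref{lem:test}, each test rejects a hypothesis containing $\Pt$ with probability at most $2e^{-6\iota}$. This is also true when a hypothesis is empty. There are at most $3T/\kappa$ tests. Suppose that none errs.

If $\mathcal H_y^-$ is selected, then $y>\Pt^zf$. Also $\tau\ge\Pt^zf$, so the lower bound holds. Now let $y^\star=\Pt^z(f+\kappa f^2/\tau)+\kappa\ge-\tau$. If $y^\star>\tau$, the estimate is below $y^\star$. Otherwise the grid contains some $y\in[y^\star,y^\star+\kappa]$, and $\Pt\in\mathcal H_y^-$. In both cases the estimate is at most $y^\star+\kappa$.
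\end{proof}

\begin{proof}[Proof of the theorem]
\textbf{The good event.}
By induction, $U_b$ depends only on batches $1,\dots,b-1$. Every function submitted to batch $b$, at any iteration, is determined by $U_0,\dots,U_b$ and the indices $t,z,\alpha$. It is therefore independent of that batch.

There are at most $T\ell SA\cdot2h/\kappa$ calls. By Lemma~\ref{lem:one}, they all satisfy \eqref{eq:one} except with probability
\[
12SAhT^2\ell\kappa^{-2}e^{-6\iota}\le SAh^3\eta^{-2}e^{-6\iota}\le\delta .
\]
We work on this event. Since $U_t\wedge\alpha=(h-t)\wedge\alpha+\sum_jf_j$,
\begin{equation}\label{eq:backup}
\kappa\le\widehat B_t(z,\alpha)-B_{z,\alpha}U_t\le\kappa+\gamma\kappa\sum_{j=1}^k\Big(2+\frac{\Pt^z(f_j-c_j)^2}{\tau_j}\Big).
\end{equation}

\noindent\textbf{Optimism.}
We claim that
\begin{equation}\label{eq:super}
\mathcal BU_t\le U_t,\quad\text{and hence}\quad0\le U^\star\le U_t\le h,\qquad 0\le t\le T.
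\end{equation}
At $t=0$ this follows from $1+\beta h=h$. Suppose it holds at $t$. The optimal level in Lemma~\ref{lem:reduce}(a) is within $\kappa$ of $\mathcal G$, and $B_{z,\alpha}U_t$ is $1$-Lipschitz in $\alpha$. Thus \eqref{eq:backup} gives $Y_t\ge\mathcal BU_t$. It follows that $U_{t+1}\ge U_t\wedge Y_t\ge\mathcal BU_t\ge\mathcal BU_{t+1}$.

\smallbreak\noindent\textbf{Variance of the clipped increments.}
Fix $t$, $z=(s,a)$ and $\alpha$. Put $p=\Pt^z$ and $x=U_t(s)-B_{z,\alpha}U_t$, which is nonnegative by \eqref{eq:super}. Define
\[
g_j=W_t-W_{t_{j-1}},\qquad v_j=p\big(g_j-g_j(s)\big)^2,\qquad 1\le j\le k+1 .
\]
Then $g_{k+1}=0$, and $0\le g_j\le t-t_{j-1}\le2\tau_j$ for $j\le k$. We have $c_j=g_j(s)-g_{j+1}(s)$ and $f_j=g_j-g_{j+1}-o_j$, where
\[
o_j=(W_{t_j}-t-\alpha)_+-(W_{t_{j-1}}-t-\alpha)_+ .
\]
Because $W_{t_j}-t\le U_t$,
\[
0\le o_j\le\tau_j\wedge(U_t-\alpha)_+=U_t\wedge(\alpha+\tau_j)-U_t\wedge\alpha .
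\]
By Lemma~\ref{lem:reduce}(a) and \eqref{eq:super}, $B_{z,\alpha+\tau_j}U_t\le U_t(s)$. Therefore
\begin{equation}\label{eq:clip}
\gamma po_j\le B_{z,\alpha+\tau_j}U_t-B_{z,\alpha}U_t+\gamma R\tau_j\le x+\tau_j/h .
\end{equation}

Next let $u=t-t_{j-1}$, so that $U_{t_{j-1}}=U_t+(u-g_j)$. By \eqref{eq:super} and Lemma~\ref{lem:reduce}(b),
\[
U_t(s)+u-g_j(s)\ge B_zU_{t_{j-1}}\ge U_t(s)-x+\beta u-\gamma pg_j .
\]
Hence $g_j(s)-pg_j\le x+2\tau_j/h$, and
\begin{equation}\label{eq:var}
v_j=pg_j^2-g_j(s)^2+2g_j(s)\big(g_j(s)-pg_j\big)\le pg_j^2-g_j(s)^2+4\tau_j(x+2\tau_j/h).
\end{equation}

We also have $p(f_j-c_j)^2\le3(v_j+v_{j+1}+\tau_jpo_j)$. Since $v_{k+1}=0$ and $\tau_j\ge2\tau_{j+1}$ for $j<k$,
\[
\sum_{j=1}^k\frac{p(f_j-c_j)^2}{\tau_j}\le\frac92\sum_{j=1}^k\frac{v_j}{\tau_j}+3\sum_{j=1}^kpo_j .
\]
Let $E=\widehat B_t(z,\alpha)-B_{z,\alpha}U_t\ge0$. Substituting \eqref{eq:clip} and \eqref{eq:var} into \eqref{eq:backup}, and using $k\le2\iota$ and $t\le h\iota$, gives
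\begin{align}
E&\le\tfrac92\gamma\kappa\big(p\psi_t-\psi_t(s)\big)+\kappa(1+2k+21kx+39t/h)\nonumber\\
&\le\tfrac92\gamma\kappa\big(p\psi_t-\psi_t(s)\big)+\kappa\iota(44+42x).\label{eq:error}
\end{align}

\noindent\textbf{Growth of the potential.}
We have
\begin{equation}\label{eq:psi}
0\le\psi_t\le4T,\qquad\psi_{t+1}\le\psi_t+8\iota .
\end{equation}
The first bound follows from $g_j\le2\tau_j$. For the second, take a block of the binary expansion of $t+1$, with starting point $b$ and length $\tau$. Then
\[
(W_{t+1}-W_b)^2/\tau\le(W_t-W_b)^2/\tau+4 .
\]
Either $b=t$, or $b$ starts a block of $t$ of length at most $\tau$. So the first term on the right is zero or is at most the term of $\psi_t$ that starts at $b$. Summing over at most $\ell\le2\iota$ blocks proves \eqref{eq:psi}.

\smallbreak\noindent\textbf{The certificate.}
Fix $s$ and $t<T$. If $Y_t(s)<U_t(s)-1$, then $U_{t+1}(s)=U_t(s)-1$. Since $\epsilon\le1$, we have $\lambda_t\le h$, and so
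\begin{equation}\label{eq:capped}
\underline U_{t+1}(s)-\underline U_t(s)\le-1+72\kappa\iota+\lambda_t/h-\epsilon\le0 .
\end{equation}

Otherwise, take $z=(s,a_t(s))$ and the maximizing $\alpha$. Then $U_t(s)-x+E=Y_t(s)\ge U_t(s)-1$, so $x\le1+E$. As $42\kappa\iota\le1/2$, \eqref{eq:error} yields
\[
E\le9\gamma\kappa\big(p\psi_t-\psi_t(s)\big)+172\kappa\iota .
\]
In this case $U_{t+1}(s)\le Y_t(s)\le B_zU_t+E$. Apply Lemma~\ref{lem:reduce}(b) with $w=9\kappa\psi_t\le36\kappa T$, together with \eqref{eq:psi}:
\begin{align*}
U_{t+1}(s)+9\kappa\psi_{t+1}(s)
&\le B_z(U_t+9\kappa\psi_t)+36\kappa T(\gamma R+1-\gamma)+(172+72)\kappa\iota\\
&\le B_z(U_t+9\kappa\psi_t)+\epsilon .
\end{align*}
Subtracting $\lambda_{t+1}=\beta\lambda_t+\epsilon$ gives
\begin{equation}\label{eq:uncapped}
\underline U_{t+1}(s)\le B_{s,a_t(s)}\underline U_t .
\end{equation}

\noindent\textbf{Conclusion.}
If $t(s)>0$, then $\underline U_t(s)$ strictly increases at step $t(s)-1$. By \eqref{eq:capped}, that step satisfies \eqref{eq:uncapped}. Monotonicity gives $\underline U(s)\le B_{s,\widehat\pi(s)}\underline U$. If $t(s)=0$, the same inequality holds because $\underline U(s)=0$ and $\underline U\ge\underline U_0=0$. Iterating it shows that $\underline U\le U^{\widehat\pi}$.

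On the other hand, \eqref{eq:super} gives $\underline U\ge\underline U_T\ge U^\star-\lambda_T$, and $\lambda_T\le h(\beta^T+\epsilon)\le h(\eta+\epsilon)$. Applying $\Gamma$ from Lemma~\ref{lem:reduce}(c) proves the theorem with $C=4201$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:size}}
\begin{proof}
Cauchy--Schwarz gives $D_h\le\sqrt h\,\rho$, which proves (a).

For (b), take $\sP,\sQ\in\cC$ with $\rho_\mu^2(\sP,\sQ)\le1/N$. If some row differed by more than $2\bar\delta$ in TV, the estimator would give a test with both errors below $1/16$. This contradicts \eqref{eq:twopoint}. Now use $D_h(p,q)\le2h\|p-q\|_\TV$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $\omega=\frac12\min\{1,\Omega_N(\cC)\}$, which we may assume is positive. Choose $\sP_\pm\in\cC$ with $\rho_\mu^2(\sP_+,\sP_-)\le1/N$ and a pair $z$ whose rows $p_\pm$ satisfy $D_h(p_+,p_-)\ge\omega$. Scale down a maximizer $f$ in the definition of $D_h$ so that $(p_+-p_-)f=\omega/h$. The centered function $g=\frac12\big(f-\frac12(p_++p_-)f\big)$ satisfies
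\[
|g|\le1,\qquad p_\pm g=\pm\frac{\omega}{4h},\qquad p_\pm g^2\le\frac1{4h}.
\]

\noindent\textbf{A walk on a cycle.}
Let $M=4\lceil\sqrt h\rceil$ and $\vartheta=2\pi/M$. For each $x\in\cS$, choose a random variable $\xi_x$, supported on two consecutive integers in $[-M/4,M/4]$, with $\mathbb E\sin(\vartheta\xi_x)=g(x)$. The variance of $\sin(\vartheta\xi_x)$ is at most $\vartheta^2/4\le3/(4h)$.

Let $\chi_\pm=\mathbb Ee^{\mathrm i\vartheta\xi_x}$ with $x\sim p_\pm$. Since $1-\cos y\le\sin^2y$ for $|y|\le\pi/2$,
\begin{equation}\label{eq:char}
\operatorname{Im}\chi_\pm=\pm\frac\omega{4h},\qquad0\le1-\operatorname{Re}\chi_\pm\le\frac1h,\qquad|1-\beta\chi_\pm|\le\frac3h .
\end{equation}

\noindent\textbf{The extension.}
Give every old state reward $1$, so that $U^\pi=h$ there. Each new row sends mass $R$ to a fixed old state. With the remaining probability, it acts as follows.
\begin{itemize}[itemsep=0pt]
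\item A state $j\in\mathbb Z_M$ has reward $\frac34+\frac14\sin(\vartheta j)$ and moves to $j+\xi_x$, where $x\sim\sP^z$.
\item A state $\circ$ has reward $\frac34$ and stays in place.
\item A state $\diamond$ has reward $0$ and stays in place with probability $\beta$. Otherwise it moves to $0\in\mathbb Z_M$ under action $1$, and to $\circ$ under any other action.
\end{itemize}
Since $U^\pi\le h$, it is optimal in the reduced backup to delete the mass sent to the old state. On the new states, $U^\pi$ is therefore the ordinary $\beta$-discounted value of the listed dynamics. Thus $U^\pi(\circ)=3h/4$, and under $\sP_\pm$,
\[
\pm\Big(U^\pi(0)-\frac{3h}4\Big)=\pm\frac14\operatorname{Im}\frac1{1-\beta\chi_\pm}
=\frac{\beta|\operatorname{Im}\chi_\pm|}{4|1-\beta\chi_\pm|^2}\ge\frac{\beta\omega h}{144},
\]
by \eqref{eq:char}. With $\varpi=\pi(1|\diamond)$,
\[
U^\pi(\diamond)=\frac\beta{1+\beta}\Big(\varpi U^\pi(0)+(1-\varpi)\frac{3h}4\Big)\le\frac h2 .
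\]
All other states have $U^\pi\ge h/2$. Lemma~\ref{lem:reduce}(c) then gives $V^\pi(\diamond)=U^\pi(\diamond)/((1-\gamma)h)$.

Hence the gap is at least $\beta^2\omega/(576(1-\gamma))$ if $\varpi\le1/2$ under $\sP_+$, or if $\varpi>1/2$ under $\sP_-$. By \eqref{eq:twopoint}, one of these events has probability at least $1/16$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lds}}
\begin{proof}
\textbf{Localization.}
Write $\Pt=\sP_{\theta_{\mathrm t}}$. By a volume argument, the separated set $\mathcal N$ has at most $(1+2LD_\Theta N/\delta)^{\dz}$ points. It contains a point $\theta_0$ within $\delta/(LN)$ of $\theta_{\mathrm t}$. The laws of the first $N'$ samples under $\theta_0$ and $\theta_{\mathrm t}$ are within $\delta$ in TV, and $\rho_\mu^2(\sP_{\theta_0},\Pt)\le2/N$.

Under $\theta_0$, apply Markov's inequality to the square root of the likelihood ratio. By \eqref{eq:aff}, a given $\theta$ has likelihood at least that of $\theta_0$ with probability at most $\exp(-N'\rho_\mu^2(\sP_\theta,\sP_{\theta_0})/4)$. Take a union bound and use $N'\ge N/3$. With probability at least $1-2\delta$ under $\theta_{\mathrm t}$,
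\[
\rho_\mu^2(\sP_{\widehat\theta},\sP_{\theta_0})\le\frac{4\log(|\mathcal N|/\delta)}{N'}\le\frac{24\,\dz\bar\iota}N .
\]
On this event, \eqref{eq:aff} gives $\Pt\in\cC_0$. Theorem~\ref{thm:upper} then applies conditionally on the first $N'$ samples, with $\iota\le\bar\iota$. Since $1/N\le\sqrt{h\Lambda_\star/N}$, it remains to bound $\Omega_{N'}(\widehat\cC)$.

\smallbreak\noindent\textbf{Parts (a) and (b).}
Any two members of $\cC_0$ satisfy $\rho_\mu^2\le8\varrho^2$, so their rows satisfy $\rho^2\le8\Lambda\varrho^2$. Joint convexity and continuity extend the row bound to $\widehat\cC$. Hence $\Omega_{N'}(\widehat\cC)\le\varrho\sqrt{8h\Lambda}$.

The leverage of $\widehat\cC$ is at most $1/\mu_{\min}$. If $\cC$ is convex, it is also at most $\Lambda$, because $\widehat\cC$ lies in the closure of $\cC$. Proposition~\ref{prop:size}(a) finishes both parts.

\smallbreak\noindent\textbf{Part (c).}
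As in Le Cam's one-step method, we show that curvature is negligible after localization. Let $\|\cdot\|_z$ be the $L_2(\Pt^z)$ norm, let $\|\cdot\|_\mu^2=\sum_z\mu(z)\|\cdot\|_z^2$, and let $\|u\|_I^2=u^\top Iu$. For $u=\theta-\theta_{\mathrm t}\in\mathbb R^{\dz}$, the function $\zeta=u^\top\varphi_z$ satisfies
\[
\Pt^z\zeta=0,\qquad|\zeta|\le K\|u\|_I,\qquad\|\zeta\|_\mu=\|u\|_I,\qquad\|\zeta\|_z\le\sqrt{\Lambda_F}\|u\|_I .
\]
Write the likelihood ratio as $\sP_\theta^z/\Pt^z=e^\zeta/\Pt^ze^\zeta=1+\zeta+w$.

Suppose first that $K\|u\|_I\le1/8$. Then $1\le\Pt^ze^\zeta\le1+\|\zeta\|_z^2$, so $|w|\le\zeta^2+3\|\zeta\|_z^2$. Consequently,
\begin{equation}\label{eq:soft}
\|w\|_z\le4K\|u\|_I\|\zeta\|_z,\qquad|\zeta+w|\le\tfrac12,\qquad
\rho_\mu^2(\sP_\theta,\Pt)\ge\tfrac13\|\zeta+w\|_\mu^2\ge\tfrac1{12}\|u\|_I^2 .
\end{equation}

For general $u$, let $F(y)=\log\Pt^ze^{y\zeta}$. The affinity between $\Pt^z$ and $\sP^z_{\theta_{\mathrm t}+yu}$ is $\exp(F(y/2)-F(y)/2)$. It is nonincreasing in $y\ge0$ because $F$ is convex. By \eqref{eq:aff} and \eqref{eq:soft}, $K\|u\|_I>1/8$ thus implies $\rho_\mu^2(\sP_\theta,\Pt)\ge1/(1536K^2)$.

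For $C$ large enough, the condition on $N$ makes this exceed $8\varrho^2$. So every member of $\cC_0$ has $K\|u\|_I\le1/8$ and $\|u\|_I^2\le96\varrho^2$. The same condition gives $384K\varrho^2\le N^{-1/2}$. Hence every member has the form $\Pt^z(1+u^\top\varphi_z+w)$ with
\[
K\|u\|_I\le\tfrac18,\qquad|u^\top\varphi_z+w|\le\tfrac12,\qquad\|w\|_\mu\le N^{-1/2},\qquad\max_z\|w\|_z\le\sqrt{\Lambda_F/N}.
\]
These conditions define a compact convex set of kernels, which therefore contains $\widehat\cC$.

Take $\sQ_1,\sQ_2\in\widehat\cC$ with $\rho_\mu^2(\sQ_1,\sQ_2)\le1/N'\le3/N$, and let $u_1,u_2$ be their coefficients. Since $\Pt\le\sQ_1+\sQ_2\le3\Pt$, we have $\|(\sQ_1-\sQ_2)/\Pt\|_\mu\le3/\sqrt N$. Thus $\|u_1-u_2\|_I\le5/\sqrt N$, and
\[
\rho(\sQ_1^z,\sQ_2^z)\le\|(\sQ_1-\sQ_2)/\Pt\|_z\le7\sqrt{\Lambda_F/N}.
\]
It follows that $\Omega_{N'}(\widehat\cC)\le7\sqrt{h\Lambda_F/N}$.
\end{proof}

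\subsection{Proof of Theorem~\ref{thm:ldslower}}
\begin{proof}
Write $d=\dz$ and $\xi=\sqrt{d/(64N)}$. For $\sigma\in\{\pm1\}^d$, define a distribution on $2d$ points by $w_\sigma(j,\pm)=(1\pm\xi\sigma_j)/(2d)$.

\smallbreak\noindent\textbf{Two indistinguishable codes.}
We use the soft-covering idea of \cite{Wyn75}. Draw two lists $\mathcal W_+,\mathcal W_-$, each of $M=\lceil e^{d/32}\rceil$ independent uniform words. By Hoeffding's inequality, the probability that two words from different lists are at Hamming distance below $d/4$ is at most $M^2e^{-d/8}\le4e^{-d/16}$.

The density of $w_\sigma^{\otimes N}$ with respect to the uniform law has second moment $(1+\xi^2)^N\le e^{d/64}$. Average this density over each list. By independence, the expected squared $L_2$ distance between the two averages is at most $2e^{d/64}/M$. Their expected TV distance is therefore at most $e^{-d/128}$.

For $d\ge256$ we have $4e^{-d/128}+4e^{-d/16}<1$. By Markov's inequality, we can fix lists that are $d/4$ apart and whose mixtures are within $1/4$ in TV.

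\smallbreak\noindent\textbf{The family.}
Let $\varepsilon^2=\min\{1,h\min\{SA,d\Lambda_0\}/(512N)\}$. One state $\diamond$ has reward $0$, and the others have reward $1$. For $b\in\{\pm1\}$ and $\sigma\in\mathcal W_b$, every row outside $\diamond$ equals $w_\sigma$, placed on $2d$ of the rewarding states.

Each row at $\diamond$ moves to a fixed rewarding state with probability $R+(1-R)\nu$ and otherwise stays. Here $\nu=(1+b\varepsilon)/(2h)$ for action $1$, and $\nu=1/(2h)$ for the other actions.

Parametrize by $\theta=\sigma/d$. The diameter is at most $2$, and $w_\sigma$ is $1$-Lipschitz in $\theta$. The row $(\diamond,1)$ changes only between parameters at distance at least $1/2$. So $L=2$ is valid.

The rows equal to $w_\sigma$ carry at least half of $\mu$, so they contribute at most $2$ to the leverage. Words at Hamming distance $k$ satisfy $\rho^2(w_\sigma,w_{\sigma'})=2\xi^2k/d$. Kernels from different lists thus have $\rho_\mu^2\ge\xi^2/4=d/(256N)$. By data processing, their rows at $(\diamond,1)$ satisfy
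\[
\rho^2\le\frac{\varepsilon^2}{h^2}\Big(h+\frac1{2-1/h}\Big)\le\frac{2\varepsilon^2}h\le\frac{\min\{SA,d\Lambda_0\}}{256N}.
\]
Hence $\Lambda\le\Lambda_0$.

\smallbreak\noindent\textbf{The gap.}
Draw $b$ uniformly, and then draw $\sigma$ uniformly from $\mathcal W_b$. Changing the sign in the row $(\diamond,1)$ alone gives $\rho_\mu^2\le1/(256N)$. By \eqref{eq:aff}, this changes the law of the data by at most $1/16$ in TV. With that row fixed, the data are a randomized function of $N$ draws from $w_\sigma$. The two conditional laws given $b$ are therefore within $1/16+1/4<1/2$ in TV.

Consequently, any algorithm puts weight at least $1/2$ on suboptimal actions at $\diamond$ with probability at least $1/4$. This holds on average over the prior, and hence for some target.

As in the proof of Theorem~\ref{thm:lower}, the reduced backup deletes mass $R$ from the rewarding state. So $U^\pi(\diamond)=hy/(1+y)$, where $y\in[0,1]$ is $\beta h$ times the average of $\nu$ under $\pi(\cdot|\diamond)$. On the event above, $y$ is at least $\beta\varepsilon/4$ below its optimal value. The loss in $U^\pi(\diamond)$ is then at least $\beta\varepsilon h/16$. Since $\diamond$ minimizes $U^\pi$, Lemma~\ref{lem:reduce}(c) gives $\Gap\ge\beta\varepsilon/(16(1-\gamma))$. The claim follows from $16\sqrt{512}\le400$.
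\end{proof}

\end{document}
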